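# How Often Does Belief Revision Converge? Exact Answers for Fréchet Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belief revision (max-product propagation) may oscillate on a network with loops, and experiments with random potentials often discard the runs in which it does. We ask how large the discarded fraction is. We give exact answers when the entries of the transition matrices are independent standard Fréchet variables, that is, reciprocals of exponentials.

For a single loop, with any numbers of states and any positive evidence, the probability of oscillation is a product with one factor per node. For a binary loop of length $N$ without evidence it is $3^{-N}$. We also find the exact law of the fixed-point messages in either direction and of the length of the dominant cycle.

For binary networks on random $d$-regular graphs we compute a branching number $\lambda$. If $\lambda<1$, the probability of convergence tends to $\sqrt{1-\lambda}\,e^{\lambda/2+\lambda^2/4}$, and the probability of converging to anything but the MAP assignment tends to zero. If $\lambda>1$, each belief changes with probability bounded away from zero at every iteration for which its neighborhood is still a tree. Without evidence, $\lambda<1$ exactly when $d\le 6$.

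## 1 Introduction

Decoding, image restoration and diagnosis all require the most probable (MAP) configuration of a graphical model. Pearl's (1988) belief revision finds it by local message passing when the graph is singly connected. Weiss (2000) proved that on a network with one loop the algorithm is still correct, provided that it converges.

The proviso matters. In Weiss's simulations with random transition matrices, about 95% of the single-loop runs converged and the rest were set aside. On a network with several loops he again kept only the convergent runs, and saw no wrong answer in 10,000 trials. Later work has described the limiting behavior on a given loop (Forney et al., 2001), extended the optimality guarantee (Weiss and Freeman, 2001), and given sufficient conditions for correlation decay under random potentials (Gamarnik et al., 2014). We know of no earlier formula for the probability of convergence.

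Here we obtain such formulas for one distribution of the potentials, the Fréchet distribution. We first treat an arbitrary network with a single loop. We then treat binary networks on regular graphs, where we locate the convergence threshold for tree-like neighborhoods. For large random regular graphs below this threshold, we show that the probability of convergence is asymptotically the product of the single-loop probabilities over all short loops, and that convergent runs are exactly correct with probability tending to one.

## 2 Formulation – belief revision with random potentials

A pairwise Markov network has a positive transition matrix $\Psi_{XY}$ on each edge, with $\Psi_{YX}=\Psi_{XY}^T$. Belief revision updates all messages in parallel, starting from vectors of ones:

$$v_{XY}(b)\ \propto\ \max_a\ \Psi_{XY}(a,b)\prod_{Z\in N(X)\setminus Y}v_{ZX}(a). \tag{1}$$

An observed node always sends the row of its matrix indexed by its observed state. The belief of a node is the product of its incoming messages, and the BR assignment gives each node the state of largest belief. The algorithm *converges* if the normalized messages are constant from some iteration on.

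A *standard Fréchet* variable satisfies $P(F\le y)=e^{-1/y}$, so its logarithm has the Gumbel distribution. A *Fréchet matrix* or *vector* has independent standard Fréchet entries. The Fréchet matrices of different edges are independent.

We will use two simple facts repeatedly. First, the log-ratio of two components of a message is, at every iteration, an integer combination of logarithms of matrix entries. Second, almost surely no linear equation with rational coefficients holds among these logarithms if it involves a random entry. In particular the MAP assignment is unique in the networks whose matrices are all Fréchet.

Our questions are:

- With what probability does belief revision converge on a single loop?
- How densely connected can a network be before the messages stop settling?
- When a large network does converge, is its assignment the MAP assignment?

## 3 Intuition – why should there be a formula?

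Each component $b$ of the message in equation 1 has a *backpointer*, the state $a$ that attains the maximum. Start from two states of a node and follow their backpointers. Once the two paths meet, the ratio of the two components no longer depends on anything further back. Oscillation requires paths that go round a loop without meeting.

A Fréchet matrix forgets its input. The outgoing message has the same distribution whatever came in, and it is independent of the backpointers. On a chain, therefore, the two paths escape meeting at successive nodes independently.

This argument does not apply to a loop. There the input to a matrix depends on that same matrix, and the fixed point is chosen by a global optimization. We will see that closing the loop multiplies the probability of each backpointer pattern by a Jacobian. The Jacobian is the number of turns that the pattern's cycle makes, and it restores exactly the formula that independence would suggest.

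With many loops, the edges at which paths fail to meet behave like a percolation cluster. Below the percolation threshold only short loops can support an oscillation, and they do so independently.

## 4 Belief revision in networks with a single loop

Let the loop consist of $U_1,\dots,U_N$, with indices taken modulo $N$. Node $U_i$ has $q_i$ states, and $\Psi_i$ is the Fréchet matrix from $U_{i-1}$ to $U_i$. Trees and observed nodes may be attached to the loop with arbitrary fixed positive potentials. Their messages into $U_i$ become constant, and we call the product $D_i$.

The *trellis* has vertices $(i,a)$ and an arc from $(i-1,a)$ to $(i,b)$ of weight $\Psi_i(a,b)D_i(b)$. A simple cycle that makes $k$ turns has $kN$ arcs, and we score it by the $k$th root of the product of their weights. Almost surely one cycle has the largest score. We call it the *dominant cycle*, and write $\Lambda$ for its score and $K$ for its number of turns.

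For a Fréchet vector $Y_i$ of length $q_i$, put

$$S_i=\sum_a D_i(a)Y_i(a),\qquad p_i(a)=D_i(a)Y_i(a)/S_i. \tag{2}$$

Let $\beta_i(k)$ be the probability, averaged over $Y_i$, that $k$ independent draws from $p_i$ are all different.

**Claims:** For this network,

1. Almost surely, belief revision converges if and only if $K=1$.
2. The messages in one direction round the loop have a unique fixed point. Jointly, these messages and $\Lambda$ are distributed as the normalized versions of independent Fréchet vectors $Y_1,\dots,Y_N$ and the product $\prod_i S_i$.
3. For every $k\ge1$, $P(K\ge k)=\prod_i\beta_i(k)$. In particular,

$$P(\text{belief revision converges})=1-\prod_{i=1}^N\beta_i(2). \tag{3}$$

The first claim rests on a standard result, in which matrix products use the maximum in place of the sum.

**Cyclicity lemma** (Baccelli et al., 1992, chapter 3): *Let $C$ be a positive matrix with a unique simple cycle of maximal geometric mean $\Lambda$, of length $K$. Then $C$ has a positive eigenvector, unique up to scale, with eigenvalue $\Lambda$. Moreover $C^{t+K}=\Lambda^KC^t$ for all large $t$.*

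Apply this to the matrix $C$ that carries a message once round the loop. If $K=1$, every stream of messages reaches the eigenvector in finitely many steps. The same holds in the opposite direction, where the cycles are reversed. The messages into the attached trees then become constant too.

Suppose $K\ge2$, and let $a,a'$ be the states of $U_1$ on two successive turns of the dominant cycle. The eigenvector has $v(a')/v(a)=C(a,a')/\Lambda$. In the logarithm of this ratio, the entries on the dominant cycle have coefficients $-1/K$ or $1-1/K$. These are not integers, so almost surely no message ever equals the eigenvector. □

The remaining claims use the following property of exponential variables.

**Forgetting lemma:** *Let $p$ be a probability vector and $\Psi$ a Fréchet matrix. Put $Y(b)=\max_a p(a)\Psi(a,b)$, and let $\pi(b)$ be the maximizing $a$. Then $Y$ is a Fréchet vector, each $\pi(b)$ has distribution $p$, and $Y$ and all the $\pi(b)$ are independent.*

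*Proof:* The variables $1/(p(a)\Psi(a,b))$ are independent exponentials with rates $p(a)$. The minimum of such variables is exponential with rate 1 and is independent of its location. □

To prove the second claim, fix the scale of the messages by writing the fixed-point equations as

$$Y_i(b)=\max_a\ p_{i-1}(a)\Psi_i(a,b), \tag{4}$$

with $p_i$ defined from $Y_i$ by equation 2. By the cyclicity lemma there is exactly one solution, and $\Lambda=\prod_iS_i$.

A *pattern* $\pi$ gives each vertex $(i,b)$ a backpointer $(i-1,\pi_i(b))$. Any cycle of maximizing backpointers has score $\Lambda$, so such a pattern contains only the dominant cycle.

Fix a pattern with exactly one cycle, of $k$ turns. Put $\eta=\log Y$, and let $g$ list the logarithms of the entries that $\pi$ selects. Equation 4 holds with pattern $\pi$ precisely when

$$g_i(b)=\eta_i(b)-\log p_{i-1}(\pi_i(b)) \tag{5}$$

and every other entry satisfies $\Psi_i(a,b)\le Y_i(b)/p_{i-1}(a)$.

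The map $\eta\mapsto g$ is injective. Summing equation 5 round the cycle determines $\prod_i S_i$. Any two vertices of one layer lead to a common vertex after whole numbers of turns, so the ratios within each $p_i$ are determined. Equation 5 then gives $\eta$. It follows also that the unselected entries almost surely satisfy their inequalities strictly, so the pattern is unique.

The derivative of this map is $I-\Pi+R$. Here $\Pi$ is the zero–one matrix of the backpointers, and $R$ has entry $p_{i-1}(a)$ in row $(i,b)$ and column $(i-1,a)$. On the space $W$ of vectors that are constant on each layer, $\Pi$ and $R$ agree. The range of $R$ lies in $W$. Thus the determinant equals that of $I-\Pi$ on the quotient by $W$, which is

$$\lim_{z\to1}\frac{\det(I-z\Pi)}{\det(I-z\Pi|_W)}=\lim_{z\to1}\frac{1-z^{kN}}{1-z^N}=k. \tag{6}$$

Let $\gamma(\eta)=\exp(-\eta-e^{-\eta})$ be the Gumbel density. For the column $(i,b)$, the density of the selected entry times the probability of the inequalities is $p_{i-1}(\pi_i(b))\,\gamma(\eta_i(b))$, as in the forgetting lemma. Changing variables gives

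$$P(\eta\in d\eta,\ \text{pattern }\pi)=k\prod_{i,b}p_{i-1}(\pi_i(b))\ \prod_{i,b}\gamma(\eta_i(b))\,d\eta. \tag{7}$$

We now sum over patterns with $\eta$ fixed. The first product is the probability of $\pi$ when backpointers are drawn independently from the $p_i$. A cycle of $k$ turns is specified by a list $A_i$ of $k$ distinct states in each layer. Each cycle arises from $k$ such choices, which accounts for the factor $k$.

Given the cycle, the probability that the remaining vertices form no further cycle is $\det(I-R')$, where $R'$ is the restriction of $R$ to those vertices. This is inclusion–exclusion over cycles, or the matrix-tree theorem. The blocks of $R'$ are arranged cyclically and have rank at most one, so

$$\det(I-R')=1-\prod_i\bigl(1-p_i(A_i)\bigr).$$

Let $B_i(k)$ be the probability that $k$ draws from the fixed vector $p_i$ are distinct. Summing over the lists gives

$$P(\eta\in d\eta,\ K=k)=\Bigl(\prod_iB_i(k)-\prod_iB_i(k+1)\Bigr)\prod_{i,b}\gamma(\eta_i(b))\,d\eta. \tag{8}$$

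The sum of the bracket over $k\ge1$ telescopes to 1. Hence the $Y_i$ are independent Fréchet vectors. □

For the third claim, sum equation 8 from $k$ upward and integrate. The integral factorizes because $B_i(k)$ depends only on $Y_i$. □

### 4.1 Illustrative examples

The log-ratio of two Fréchet variables is *logistic*, with distribution function $\sigma(x)=1/(1+e^{-x})$ and density $\sigma'=\sigma(1-\sigma)$. Let $f_m$ be the density of a sum of $m$ independent logistic variables, and put

$$s_m=2f_m(0)=\frac{2}{\pi^2}\int_0^\infty\Bigl(\frac{u}{\sinh u}\Bigr)^m du. \tag{9}$$

Suppose that a binary loop node receives $j$ independent Fréchet messages from outside the loop. Then the log-ratio $x$ of $p_i$ is a sum of $j+1$ logistic variables, and the average of $\beta_i(2)$ is $2E\sigma'(x)=s_{j+2}$. Since $s_2=1/3$, a binary loop without evidence oscillates with probability $3^{-N}$. If each node has one observed neighbor, attached by a Fréchet matrix, the probability is $s_3^N=((12-\pi^2)/8)^N$.

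With $q$ states per node and no evidence, put $\phi(x)=Ee^{-xF}$. Then

$$1-\beta_i(2)=q\int_0^\infty x\,\phi''(x)\,\phi(x)^{q-1}dx\ \sim\ \frac1{\log q},$$

because $x\phi''(x)\to1$ and $1-\phi(x)\sim x\log(1/x)$ as $x\to0$. So if $q\to\infty$ and $N/\log q\to\tau$, the probability of convergence tends to $1-e^{-\tau}$.

## 5 Discussion – single loop

The description of single-loop decoding by a dominant cycle is due to Forney et al. (2001). Brunet and Derrida (2004) used the forgetting property to solve a directed polymer model on an open chain, and Cortines (2016) studied the merging of its backpointers. The change of variables in equation 7 is of Kac–Rice type. What is new here is the solution for a closed loop.

The proof of claims 2 and 3 also works for $N=1$. It shows that the maximum cycle mean of a $q\times q$ matrix of independent Gumbel entries is distributed exactly as $\log(F_1+\dots+F_q)$. The corresponding problem with exponential costs has been analyzed asymptotically by Mathieu and Wilson (2013) and by Ding et al. (2015).

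## 6 Networks with multiple loops

From now on the unobserved nodes are binary and form a simple $d$-regular graph, with $d\ge3$. Each has $\nu\ge0$ observed neighbors, and all matrices are Fréchet. Define

$$s=s_{d+\nu},\qquad \lambda=(d-1)s. \tag{10}$$

**Claims:** Consider a node of any such network whose neighborhood of radius $t+1$ is a tree.

1. If $\lambda<\lambda'<1$, then except with probability $C\lambda'^{\,t}$, its belief never changes after iteration $t$ and selects its MAP state.
2. If $\lambda>1$, then with probability at least $\rho>0$ its belief changes between iterations $t$ and $t+1$.

The constants $C$ and $\rho$ do not depend on $t$ or on the graph.

We represent messages by their log-ratios. The *predecessors* of a directed edge $X\to Y$ are the $d-1$ other edges entering $X$ from unobserved nodes. The *input* $x$ of the edge is the sum of their messages and of the evidence $h_X$, which is a sum of $\nu$ logistic variables. The output is

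$$M(x)=\log\frac{\Psi(1,1)}{\Psi(1,2)}+\max(x,T_1)-\max(x,T_2),\qquad T_b=\log\frac{\Psi(2,b)}{\Psi(1,b)}. \tag{11}$$

The thresholds $T_1,T_2$ are independent and logistic. We call $x$ *active* if it lies strictly between them. The function $M$ has slope $\pm1$ there and is constant on either side. By the forgetting lemma, for every fixed $x\in[-\infty,\infty]$:

> (F) $M(x)$ is logistic and is independent of the event that $x$ is active, which has probability $2\sigma'(x)$.

To prove the second claim, follow the computation of the belief at iteration $t+1$, and call an edge *open* if its input is active. By (F), an edge's output is independent of everything behind the edge and of whether the edge is open. Whether it is open depends only on its own matrix, its evidence and the outputs of its predecessors. By induction from the leaves, the edges within depth $t$ are open independently, each with probability $s$.

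The open edges thus contain a branching process of mean $\lambda>1$. With probability at least its survival probability $\rho$, an open path reaches depth $t$. The belief then has a nonzero coefficient on a log entry at depth $t+1$. The belief at iteration $t$ does not involve that entry, so almost surely the two differ. □

For the first claim we propagate intervals. For each directed edge $e$ with tail $X$, put

$$I_e^1=M_e([-\infty,\infty]),\qquad I_e^{t+1}=M_e\Bigl(h_X+\sum_{f\text{ a predecessor of }e}I_f^t\Bigr). \tag{12}$$

These intervals decrease with $t$. The interval $I^t_e$ contains the message on $e$ at every iteration from $t$ on, and at every fixed point. The next three lemmas concern a tree.

**Peak lemma:** *Add $m$ independent variables, each of which is either logistic or the maximum of two independent logistic variables. The density of the sum at $0$ is at most $f_m(0)$.*

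*Proof:* Let $g_j$ be the density when $j$ of the terms are maxima. A maximum has density $2\sigma\sigma'=\sigma'-\sigma''$, so $g_{j+1}=g_j-g_j'$. It suffices to show that $g_j'(0)\ge0$.

The identity $\int_0^\infty e^{-r}(\sigma'-\sigma'')(y+r)\,dr=\sigma'(y)$ gives $g_0(y)=Eg_j(y+\Gamma)$, where $\Gamma$ is a sum of $j$ independent exponentials. The density $g_j$ is log-concave, being a convolution of log-concave densities. If $g_j'(0)<0$, then $g_j'<0$ on $[0,\infty)$ and hence $g_0'(0)<0$. This contradicts the symmetry of $g_0$. □

**Interval lemma:** *Let $\ell_t$ be the mean length of $I_e^t$. The upper endpoint of $I^t_e$ is distributed as a maximum of two logistic variables with probability $\ell_t/2$, and as one logistic variable otherwise. The lower endpoint has the mirror-image law. Moreover $\ell_t\le2\lambda^{t-1}$.*

*Proof:* Fix an input interval $[x^-,x^+]$, and let $I$ be its image under $M$. Changing variables and using (F), we have for any $\varphi\ge0$

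$$E\int_I\varphi(y)\,dy=\int_{x^-}^{x^+}E[\varphi(M(x));\,x\text{ active}]\,dx=2\bigl(\sigma(x^+)-\sigma(x^-)\bigr)\int\varphi\,\sigma'. \tag{13}$$

Average over the input, and let $F^-,F^+$ be the distribution functions of the lower and upper endpoints. Equation 13 says that $F^--F^+=\ell_t\sigma'$. The endpoints are $M(x^-)$ and $M(x^+)$ in some order, and both are logistic, so $F^-+F^+=2\sigma$. Hence

$$F^\pm=\sigma\mp\tfrac12\ell_t\sigma',\qquad F^+=(1-\ell_t/2)\,\sigma+(\ell_t/2)\,\sigma^2 .$$

Clearly $\ell_1=2$. By equation 13 and symmetry, $\ell_{t+1}=4(E\sigma(x^+)-\frac12)$, where $x^+$ is the evidence plus $d-1$ independent upper endpoints. If these endpoints were logistic, the expression would vanish. Replace logistic variables by upper endpoints one at a time. With $Z$ denoting the sum of the other $d-2+\nu$ terms, each replacement raises $E\sigma$ by

$$\frac{\ell_t}{2}\int\sigma'(y)\,E\sigma'(y+Z)\,dy\ \le\ \frac{\ell_t}{2}f_{d+\nu}(0)=\frac{\ell_ts}{4}. \tag{14}$$

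The inequality is the peak lemma, since the integral is the density at $0$ of $Z$ plus two logistic variables. Therefore $\ell_{t+1}\le\lambda\ell_t$. □

Short intervals are not enough for exact convergence: they must become points. Call a directed path $e_1,\dots,e_r$ *live* if $I^t_{e_t}$ is not a point for any $t\le r$.

**Live path lemma:** *If $\lambda<1$, the probability $P_r$ that a given path of $r$ edges is live satisfies $\limsup_r P_r^{1/r}\le s$.*

*Proof:* Let $A_t$ be the event that the first $t$ edges form a live path, with $A_0$ the sure event. Let $x_t$ be the input of $e_t$ at iteration $t$ of belief revision. Put

$$a_t=P(A_t,\ x_t\text{ active}),\qquad w_t=E\bigl[|I^t_{e_t}|;A_t\bigr]=E\bigl[|I^t_{e_t}|;A_{t-1}\bigr].$$

If $A_t$ holds and $x_t$ is not active, the input interval $[x^-,x^+]$ contains a threshold. Given everything behind $e_t$, this has probability at most $2(\sigma(x^+)-\sigma(x^-))$, which is the conditional mean length of $I^t_{e_t}$. So $P_t\le a_t+w_t$.

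Next, $a_{t+1}=E[2\sigma'(x_{t+1});A_t]$. Here $x_{t+1}$ is the output of $e_t$ plus $d-2+\nu$ independent logistic variables. The event "$A_t$ and $x_t$ active" equals "$A_{t-1}$ and $x_t$ active", and by (F) the output of $e_t$ is logistic given this event. The rest of $A_t$ has probability at most $w_t$, and $2\sigma'\le\frac12$. Therefore

$$a_{t+1}\le s\,a_t+\tfrac12w_t. \tag{15}$$

Finally, write $I^t_{e_t}=[y^-,y^+]$, and let $[Z^-,Z^+]$ be the sum of the evidence and the other $d-2$ intervals entering $e_{t+1}$. Then

$$w_{t+1}=2E\bigl[\sigma(y^++Z^+)-\sigma(y^-+Z^+);A_t\bigr]+2E\bigl[\sigma(y^-+Z^+)-\sigma(y^-+Z^-);A_t\bigr].$$

In the first term we may replace $A_t$ by $A_{t-1}$. By equation 13 and the peak lemma, that term is at most $s\,w_t$. The second is at most $\frac12(d-2)\ell_tP_t$. Hence

$$w_{t+1}\le s\,w_t+(d-2)\lambda^{t-1}(a_t+w_t). \tag{16}$$

The coefficient matrix of equations 15–16 is nonnegative and tends to a triangular matrix with both diagonal entries equal to $s$. The lemma follows. □

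We can now prove the first claim. If $I_e^t$ is not a point, then neither is $I_f^{t-1}$ for some predecessor $f$, and so $e$ ends a live path of $t$ edges. Thus, except with probability $d(d-1)^{t-1}P_t\le C\lambda'^{\,t}$, all intervals entering the node are points at time $t$. Its belief is then constant.

Clamp the nodes at distance $t$ to their MAP states. Inside this boundary the MAP assignment is the optimum of a tree, on which propagation is exact. The resulting messages also lie in the intervals, so they give the same belief. □

### 6.1 Random regular networks

**Claim:** *Let the graph be a uniformly random simple $d$-regular graph on $n$ nodes, with $d$ and $\nu$ fixed and $\lambda<1$. As $n\to\infty$,*

$$P(\text{belief revision converges})\ \to\ \exp\Bigl(-\sum_{N\ge3}\frac{\lambda^N}{2N}\Bigr)=\sqrt{1-\lambda}\ e^{\lambda/2+\lambda^2/4}. \tag{17}$$

*The probability that it converges with a tied belief, or to an assignment other than the MAP assignment, tends to zero.*

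We use the following properties of the graph. The first is due to Bollobás (1980) and Wormald (1981), and the others are checked in the appendix.

- The numbers of loops of any fixed lengths $N\ge3$ tend to independent Poisson variables with means $(d-1)^N/2N$.
- For $N=O(\log n)$, the expected number of loops of length $N$ is $O((d-1)^N)$.
- For each $A$ there is a $J$ such that, with probability tending to one, no connected subgraph on at most $A\log n$ nodes has more than $J$ edges beyond a spanning tree. With probability tending to one, no connected subgraph of a given bounded size has two loops.

By the live path lemma, fix $r$ with $\mu=(d-1)^rP_r<1$. Choose $L$ of order $\log n$ with $n\mu^{L/r}\to0$.

Take a directed path of at most $L$ edges, and extend it to a spanning tree of its neighborhood of radius $r+1$. Cut the path into blocks of $r$ consecutive edges, ignoring any remainder. A block is *regular* if no edge outside the spanning tree has an endpoint within distance $r+1$ of it. The path is *dangerous* if all its regular blocks are live. A directed loop is treated as a path by deleting one edge.

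**Short loop lemma:** *For every $\varepsilon>0$ and every sufficiently large $N_0$, there is an $r'$ such that the following hold with probability at least $1-\varepsilon$ for large $n$. Here a loop is called* short *if its length is at most $N_0$.*

*(a) No path of $L$ edges is dangerous, and no loop with length in $(N_0,L]$ is dangerous.*

*(b) The neighborhoods of radius $r'+2$ of the short loops are disjoint, and each contains only one loop.*

*(c) On every edge that enters a short loop from outside, $I^{r'}$ is a point.*

*Proof:* By the third graph property, we may assume that at most $J$ edges lie outside each of the spanning trees. Each such edge affects a bounded number of blocks, so the number of irregular blocks is bounded independently of $n$ and $N_0$.

Different regular blocks depend on disjoint sets of matrices, namely those on the block and on the branches attached to its interior nodes. Given the graph, a path of $l\le L$ edges is therefore dangerous with probability $O(P_r^{\,l/r})$. The expected number of dangerous paths of length $L$ is $O(n\mu^{L/r})$. The expected number of dangerous loops with length in $(N_0,L]$ is $O(\sum_{N>N_0}\mu^{N/r})$. This proves (a).

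Part (b) is the third graph property. For (c), the expected number of entering edges is bounded, and each fails with probability $O((d-1)^{r'}P_{r'})$, which tends to zero as $r'$ grows. □

Assume (a)–(c). We first prove equation 17. Call a directed edge *unsettled* if its interval never becomes a point. Messages on all other edges become constant. Every path of unsettled edges is dangerous, so by (a) every directed loop of unsettled edges is short.

Consider a closed walk of unsettled edges, each a predecessor of the next. Some consecutive edges of the walk form a simple loop, which must be short. By (c), the walk cannot enter that loop from outside, so it only repeats the loop. Hence the predecessor relation is acyclic on the unsettled edges that do not belong to short loops. It follows that all messages converge if those on the short loops do.

From iteration $r'$ on, each short loop receives constant messages from outside. The argument of section 4 shows that, almost surely, its messages converge if and only if it has $K=1$.

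Given a graph satisfying (b), and without conditioning on the potentials, the messages entering the short loops at iteration $r'$ are independent logistic variables. They are also independent of the matrices on the loops. Each loop node receives $d-2+\nu$ logistic messages, counting its evidence. By section 4.1, a loop of length $N$ with these inputs has $K=2$ with probability $s^N$, independently of the other loops. The Poisson limit shows that the probability that all short loops have $K=1$ tends to

$$\exp\Bigl(-\sum_{N=3}^{N_0}\frac{(d-1)^Ns^N}{2N}\Bigr).$$

Letting $N_0\to\infty$ and $\varepsilon\to0$ proves equation 17.

For correctness, suppose that the messages converge. Call a node *suspect* if its final belief is tied or selects a state different from its MAP state.

**Suspect path lemma:** *Almost surely, a directed path of $k$ edges through suspect nodes is live, provided that the computation of its intervals takes place in an induced tree.*

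*Proof:* Otherwise let $t\ge2$ be the first index at which $I^t_{e_t}$ is a point, and write $e_t=X\to Y$. The input interval is not a point, and $M$ is constant on it. Almost surely it therefore lies strictly on one side of both thresholds, say above them.

Every message from $Y$ to $X$ lies between $-T_1$ and $-T_2$. So the belief of $X$ at the fixed point strictly favors state 1. Now clamp $Y$ and the boundary of the tree to their MAP states. The exact input at $X$ again lies in the input interval, so the MAP state of $X$ is also 1. Thus $X$ is not suspect, a contradiction. □

By this lemma, paths of suspect nodes are dangerous, so every loop of suspect nodes is short. No path of suspect nodes joins two short loops: by (b) its last $r'$ edges would be live, contradicting (c). Hence each connected component of suspect nodes contains at most one loop.

We next exclude ties. The edge belief $b_{XY}$ is $\Psi_{XY}$ multiplied by the input vectors at both ends. Normalize all beliefs to have maximum 1. At a fixed point, the row and column maxima of $b_{XY}$ are $b_X$ and $b_Y$.

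Suppose that a component of tied nodes is a tree. If $X$ is in it and its neighbor $Y$ is not, both rows of $b_{XY}$ attain their maximum at the BR state of $Y$. So $Y$ sends the message of a node clamped to that state. Propagation is exact on the clamped tree, which would then have two optimal assignments. This has probability zero.

Suppose instead that the component contains a loop, necessarily short. On each edge of the loop, the $2\times2$ matrix $b_{XY}$ has a 1 in every row and column, and so contains a permutation. Following these permutations gives either two cycles of maximal score or one with two turns. Both contradict the uniqueness of the dominant cycle with $K=1$. So there are no ties.

We finish with the argument of Weiss and Freeman (2001), in its reparameterized form. At a fixed point the probability of an assignment is proportional to

$$\prod_Xb_X\prod_{XY}\frac{b_{XY}}{b_Xb_Y}, \tag{18}$$

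which equals 1 at the BR assignment. Evaluate it at the MAP assignment, which differs from the BR assignment exactly on the suspect nodes. An edge with at most one suspect endpoint contributes a factor of at most 1.

Since each suspect component has at most one loop, its edges can be assigned to distinct endpoints. An edge assigned to $X$ contributes at most $1/b_X$, which is cancelled by the factor $b_X$. So expression 18 is at most 1. The MAP assignment is unique, and therefore equals the BR assignment. □

### 6.2 Discussion

The table evaluates equations 10 and 17.

| $d$ | $\lambda$, no evidence | limit of $P(\text{converges})$ | $\lambda$, one observed neighbor | limit of $P(\text{converges})$ |
|---|---|---|---|---|
| 3 | 0.533 | 0.958 | 0.456 | 0.976 |
| 4 | 0.684 | 0.890 | 0.608 | 0.931 |
| 5 | 0.810 | 0.770 | 0.736 | 0.850 |
| 6 | 0.920 | 0.553 | 0.849 | 0.712 |
| 7 | 1.019 | – | 0.950 | 0.449 |
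| 8 | 1.109 | – | 1.043 | – |

Below the threshold, then, a large network behaves much as Weiss's small ones did. A definite fraction of the runs oscillate, and almost all the others are exactly right. Weiss does not specify the distribution he sampled, so we do not claim to reproduce his figures.

Gamarnik et al. (2014) prove correlation decay for uniform and Gaussian log potentials on all graphs of bounded degree. Their conditions require the evidence to dominate the couplings by a factor that grows with the degree. Our results need a special distribution and tree-like graphs, but they give a sharp threshold, and they apply with no evidence at all. Gamarnik et al. (2006) found a sharp threshold for independent sets with exponential weights, also by exploiting a solvable distribution.

Propagating intervals is a familiar device; see Ihler (2007) and, for zero-temperature spin glasses, Perrupato et al. (2022). Here the law of each endpoint is determined by a single number, and the peak lemma shows that worst-case boundary conditions have the same threshold as infinitesimal perturbations. Reducing convergence to the behavior on isolated loops appears in the analysis of warning propagation by Feige et al. (2013). The right side of equation 17 is also the limiting probability that an Erdős–Rényi graph of mean degree $\lambda$ has no loop, as the percolation picture of section 3 would suggest.

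We have not treated non-binary networks with multiple loops. For $\lambda>1$ we have not shown that the algorithm fails forever: it might reach a fixed point long after its neighborhoods have ceased to be trees.

## 7 Conclusion

Guarantees for belief revision on loopy networks are usually conditional on convergence. For Fréchet potentials we have computed how often the condition holds. On a single loop the probability of oscillation is an exact product over the nodes. On large random regular binary networks with $\lambda<1$, the same product over the short loops gives the limiting probability of convergence, and convergence to a wrong answer has vanishing probability. It remains open whether a formula like equation 17 holds for other distributions of the potentials.

## Appendix — Graph estimates and the constants $s_m$

**Graph estimates.** Match $nd$ half-edges uniformly at random. The result is simple with probability bounded away from zero, and is then a uniform regular graph (Bollobás, 1980). So it suffices to bound expectations for the matching.

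The expected number of loops of length $N=O(\log n)$ is at most

$$\bigl(nd(d-1)\bigr)^N/(nd-2N)^N=O\bigl((d-1)^N\bigr).$$

To specify a connected subgraph with $k=O(\log n)$ nodes and $j$ edges beyond a spanning tree, choose a root. Then choose, at each node in turn, the half-edges that lead to its children. There are at most $n2^{dk}$ choices. The $j$ further pairs of half-edges can be chosen in at most $(dk)^{2j}$ ways, and they are all matched with probability at most $n^{-j}$.

The expected number of such subgraphs is thus at most $n^{1-j}2^{dk}(dk)^{2j}$. Its sum over $k\le A\log n$ tends to zero for any fixed $j>dA+1$. Its sum over bounded $k$ tends to zero for $j=2$.

**The constants.** Equation 9 follows by Fourier inversion from the characteristic function $\pi t/\sinh\pi t$ of the logistic distribution. Put $H(a,k)=\int_0^\infty u^a\sinh^{-k}u\,du$, so that $s_m=2H(m,m)/\pi^2$. Integrating by parts twice gives, for $a\ge k+2$,

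$$k(k+1)H(a,k+2)=a(a-1)H(a-2,k)-k^2H(a,k).$$

The starting values are

$$H(a,1)=2(1-2^{-a-1})\,a!\,\zeta(a+1),\qquad H(a,2)=2^{1-a}\,a!\,\zeta(a).$$

Each $s_m$ is therefore a polynomial in $\pi^2$ with rational coefficients. The values are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $s_m$ | 0.33333 | 0.26630 | 0.22802 | 0.20253 | 0.18401 | 0.16979 | 0.15841 | 0.14905 |

Finally, $\sinh u\le u\,e^{u^2/6}$ gives $s_m\ge\sqrt{6/(\pi^3m)}$. Hence $\lambda>1$ for all $d\ge8$ when $\nu\le1$, so the table in section 6.2 contains every case with $\nu\le1$ and $\lambda<1$.
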